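\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\AReg}{\mathrm{AReg}}
\newcommand{\Ot}{\tilde{\mathcal{O}}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\C}{\mathcal{C}}

\title{Amortized Strong Adaptivity in Non-stationary Bandit Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study bandit problems in which the pace of change is unknown and itself changes over time. With full information, one algorithm can have regret about $\sqrt{|I|}$ on every time interval $I$. With bandit feedback such strong adaptivity is impossible, even without noise. We show that it becomes possible once it is amortized. Against any oblivious sequence of losses on $K$ arms, our algorithm ensures with high probability that, for every partition of time into intervals $I_1,\dots,I_n$, its worst regrets inside the $I_j$ add up to $\Ot(\sum_j\sqrt{K|I_j|})$. Negative regret earns no credit in this sum. Consequently, for all $k$ at once, the average window of $k$ steps has regret $\Ot(\sqrt{Kk})$. The bound also contains the known parameter-free rates in terms of switches, drift and significant shifts, and it can be $\Ot(\sqrt T)$ when all of them are at least of order $T^{2/3}$. The algorithm is a black-box reduction, so it applies to contextual, linear and Lipschitz bandits too. For $K$ arms we give a lower bound that matches on every partition, up to logarithmic factors.
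\end{abstract}

\section{Introduction}

A learner who makes decisions over a long period will see the world change, and the changes seldom come at a steady pace. Long quiet stretches are interrupted by turbulent ones, and lasting shifts are mixed with brief disturbances. The usual regret, measured against one action over all $T$ steps, says little about such a world. We would like the learner to do well in each period, against the action that is best for that period, without being told what the periods are.

In the full-information setting this can be done. There are \emph{strongly adaptive} algorithms, whose regret on every interval $I$ is about $\sqrt{|I|}$ \cite{DGS}. This one property yields many others. To bound the regret in terms of some measure of non-stationarity, one chooses a suitable partition of time in the analysis and adds up the bounds for its intervals.

In the bandit setting, strong adaptivity is impossible \cite{DGS,WHL}. An algorithm with regret $\sqrt T$ can check a bad arm only about once in $\sqrt T$ steps, so it may miss an entire interval of that length in which the arm is the best. Different measures of non-stationarity have therefore been handled by different bandit algorithms, with incomparable guarantees. How much of strong adaptivity is really lost? Are the intervals on which a bandit algorithm fails typical, or can they be made rare at all time scales at once?

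We show that they can be made so rare that, when summed over any partition of time, only logarithmic factors are lost.

\paragraph{Related Works.}
Wei, Hong and Lu \cite{WHL} study dynamic regret in terms of the number $\Gamma$ of stationary periods, the total drift $V$ and the total variance $\Lambda$. Their parameter-free full-information algorithm is analyzed by summing an interval bound over a partition. Their bandit algorithm needs the parameters, and they show that a bandit regret of $\Omega(\sqrt{\Gamma T})$ is unavoidable even when $\Lambda=0$. The worst regret over subintervals was introduced as a performance measure in \cite{HS}. With full information, a switching regret of $\mathcal{O}(\sum_j\sqrt{|I_j|})$ for all partitions is obtained in \cite{PHMH}. Strong adaptivity for bandits is known if a second arm may be observed at each step \cite{Lu}.

For stochastic bandits, the rates $\sqrt{\Gamma T}$ and $V^{1/3}T^{2/3}$ were later achieved without knowing $\Gamma$ or $V$ \cite{AGO,CLLW,WL}, and $\Gamma$ was replaced by the number of changes of the best arm \cite{AGL,SK}. Suk and Kpotufe \cite{SK} obtain $\Ot(\sum_j\sqrt{K|I_j|})$ for one particular partition, which starts a new interval at each \emph{significant shift}, that is, whenever every arm has been noticeably suboptimal on some subinterval. These algorithms restart when they detect a change, so a brief disturbance can cost as much as a lasting shift.

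For arbitrary losses and comparators with $S$ switches, EXP3.S has regret $\Ot(\sqrt{K(S+1)T})$ when $S$ is known \cite{ACFS}. Achieving this for all $S$ is impossible against adaptive adversaries \cite{MZ}. Qian and Wei \cite{QW} showed that against an oblivious adversary, negative regret can pay for exploration. Zhang \cite{Zhang} then achieved an expected regret of $\Ot(\sqrt{K(S+1)T})$ for all $S$, by running dyadic subroutines against a main learner and doubling its learning rate when they gain enough. This is the work closest to ours. Its bound charges every switch as if the switches were evenly spaced. It also concerns only the total regret, so gains in one period may hide losses throughout another.

\paragraph{Our Results.}
Let $\AReg(I)\ge0$ be the largest regret of the learner on a subinterval of $I$. For $K$ arms and oblivious losses, we give an efficient algorithm which with high probability satisfies
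\begin{equation}\label{eq:intro}
\sum_{j=1}^n\AReg(I_j)\le\Ot\Big(\sum_{j=1}^n\sqrt{K|I_j|}\Big)
\quad\text{for all partitions $I_1,\dots,I_n$ of the $T$ steps.}
\end{equation}
We call this \emph{amortized strong adaptivity}. It is the bound one would get by knowing the partition and restarting on each of its intervals. More generally, any bandit algorithm with a high-probability static regret of $\rho T^\gamma$ against adaptive adversaries, where $\gamma\ge1/2$, can be turned into one with the bound $\Ot(\rho\sum_j|I_j|^\gamma)$.

First, (\ref{eq:intro}) gives guarantees on individual intervals, which a bound on the total regret does not. For every $k$, the average of $\AReg$ over all windows of length $k$ is $\Ot(\sqrt{Kk})$. For every $x$, at most $\Ot(KT/x^2)$ disjoint intervals have regret $x$ or more.

Next, (\ref{eq:intro}) improves the total regret by polynomial factors. Take two arms with a constant gap. Let the best arm alternate every $T^{1/3}$ steps during one stretch of $T^{2/3}$ steps, and add $T^{1/3}$ evenly spaced reversals of constant length. The bounds in terms of $\Gamma$, $V$, significant shifts, or any number $S$ of switches all give at least order $T^{2/3}$ for the dynamic regret. Ours gives $\Ot(\sqrt T)$.

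Finally, (\ref{eq:intro}) is tight for each partition separately, even when $\Lambda=0$, and so is the count $KT/x^2$. A comparison with earlier bounds is given in Appendix~\ref{app:table}. Our logarithmic factors are large and we have not tried to optimize them. Our bound for drifting distributions does not exploit a small $\Lambda$, as the tuned algorithm of \cite{WHL} does.

\section{Preliminaries}

We write $[T]=\{1,\dots,T\}$ and $x_+=\max\{x,0\}$, and $\Ot(\cdot)$ hides logarithmic factors. An interval is a set of consecutive steps, and a partition always means a partition of $[T]$ into intervals. For a sequence $(z_t)$ we let $z(I)=\sum_{t\in I}z_t$.

A bandit problem consists of a set $\mathcal X$ of actions, a set $\Pi\subseteq\mathcal X$ of comparators, and a class of loss functions $\mathcal X\to[0,1]$. An oblivious adversary fixes $\ell_1,\dots,\ell_T$ from the class. At step $t$, the learner plays $a_t\in\mathcal X$ and observes $\ell_t(a_t)$, together with any side information attached to $\ell_t$. In contextual bandits, for example, an action is a map from contexts to arms and the side information is the context. Non-stationary stochastic environments are covered by conditioning on the sampled losses.

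Let $\pi_I$ minimize $\sum_{t\in I}\ell_t(\pi)$ over $\Pi$; we assume that such minima are attained. For any sequence $(z_t)$, define
$$R_z(I)=z(I)-\sum_{t\in I}\ell_t(\pi_I).$$
Note that $R_z$ is subadditive: cutting an interval into pieces can only increase the total. We write $\Reg(I)$ for $R_z(I)$ with $z_t=\ell_t(a_t)$, and $\AReg(I)=\max_{I'\subseteq I}\Reg(I')$, where the subinterval $I'$ may be empty.

Fix $\delta\in(0,1)$ and let $\iota=60+8\lceil\log_2(T/\delta)\rceil$. We are given a base algorithm $\B$, which maps its history to a distribution over actions. We may sample from a copy of $\B$ with or without \emph{updating} it, that is, adding the action and its feedback to its history.

\begin{assumption}\label{ass}
There are known $\rho\ge1$ and $\gamma\in[1/2,1]$ with the following property. Against any adversary who chooses each loss function after seeing the history, with probability at least $1-e^{-\iota}$, the regret of $\B$ on its first $n$ steps is at most $\rho n^\gamma$ for all $n\le T$.
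\end{assumption}

The standard high-probability bounds take this form after the doubling trick and a union bound. With $\gamma=1/2$, we have $\rho=\Ot(\sqrt K)$ for $K$ arms \cite{ACFS}, $\rho=\Ot(\sqrt{K\log N})$ for contextual bandits with $N$ policies and arbitrary contexts \cite{BLLRS}, and $\rho=\Ot(k)$ for linear bandits in $\mathbb R^k$ \cite{ZL}. For Lipschitz losses on $[0,1]^k$, running the algorithm of \cite{ACFS} on a grid gives $\gamma=(k+1)/(k+2)$.

We assume that $T\ge2$ is a power of two.\footnote{Otherwise, pad the horizon. The padding is one more interval, of size at most $T^\gamma$, and this at most doubles the total size of any partition.} The dyadic intervals of $[T]$, which we call \emph{nodes}, form a binary tree with $h=1+\log_2T$ levels. The \emph{size} of an interval is $s(I)=|I|^\gamma$, and the size of a collection is the sum of the sizes of its members. Size is subadditive, and the two children of $v$ have total size at most $\sqrt2\,s(v)$. By a geometric sum, any collection of nodes inside $I$ with at most two nodes per level has size at most $7s(I)$. This applies in particular to the maximal nodes inside $I$, which partition $I$.

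Finally, we need two standard deviation bounds. The first is Azuma's inequality. The second follows from $e^x\le1+x+x^2$ for $|x|\le1$ and Markov's inequality.

\begin{theorem}\label{thm:conc}
Let $Z_1,\dots,Z_n$ be an adapted sequence, and let $\E_t$ denote the expectation given the past. Each of the following holds with probability at least $1-e^{-\iota}$.
\begin{itemize}
\item[(a)] If $|Z_t|\le c$ and $\E_t[Z_t]=0$, then $\sum_tZ_t\le c\sqrt{2\iota n}$.
\item[(b)] If $|Z_t|\le1$, then $\sum_tZ_t\le\sum_t\E_t[Z_t+Z_t^2]+\iota$.
\end{itemize}
\end{theorem}

\section{Algorithms}

Our algorithm mostly follows a \emph{main copy} of $\B$, and it challenges this copy with \emph{probes} on randomly chosen nodes. We describe a single probe in subsection~\ref{sec:probe}. In subsection~\ref{sec:main} we show how to schedule the probes and state the main theorem, and in subsection~\ref{sec:cor} we derive its consequences. The constants we use are
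\begin{equation}\label{eq:const}
\epsilon=\frac1{12h},\quad D=8\rho\iota,\quad B=25h^2\iota D,\quad C=48h^2B,\quad M=4hC,\quad F=3\iota M.
\end{equation}

\subsection{Probing a Single Interval}\label{sec:probe}

Let $m_t$ be the expected loss of an action drawn from the main copy at step $t$. A probe on a node $v$ should lose little relative to the main copy, and it should gain much more than that whenever $R_m(v)$ is large. It cannot simply quit when it falls behind, because $\pi_v$ may be bad early in $v$ and good later.

Instead, the probe keeps a wealth and plays with probability proportional to it, in the spirit of coin betting \cite{OP}. A small subsidy at each step, similar to the bonus in EXP3.P \cite{ACFS}, keeps it alive. Since $\B$ need not accept importance weights, the probe has a separate copy of $\B$ for each sampling rate. The details are in Algorithm~\ref{alg:probe}. We call $y_t$ the \emph{gain} of the probe.

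\begin{algorithm}[t]
\caption{Probe$(v)$}\label{alg:probe}
\begin{algorithmic}
\STATE {\bf Initialization:} Let $s=s(v)$, $\beta=Ds/(2|v|)$ and $d=Ds/\sqrt{|v|}$. Start with wealth $Ds/2$ and a fresh copy $\B_r$ of $\B$ for each $r\in\{1/2,1/4,\dots\}$.
\FOR{$t\in v$}
\STATE Let $W_t$ be the wealth, $p_t=W_t/(Ms)$, and $r_t$ the largest power of two with $r_t\le p_t$.
\STATE With probability $p_t$, make a \emph{trial}: draw $a_t$ from $\B_{r_t}$ and set $y_t=-\ell_t(a_t)$. Update $\B_{r_t}$ with conditional probability $r_t/p_t$, independently of $a_t$.
\STATE With probability $p_t$, make a \emph{control} instead: draw $a_t$ from the main copy, without updating it, and set $y_t=\ell_t(a_t)$.
\STATE Otherwise, set $y_t=0$.
\STATE Set $W_{t+1}=W_t+y_t+\beta$. If $W_{t+1}\ge Cs$, stop and \emph{win}. If $W_{t+1}<d/4$, stop.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The probe has the following guarantee, which we prove in Appendix~\ref{app:probe}.

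\begin{lemma}\label{lem:probe}
At any time, the total gain of Probe$(v)$ is at least $-Ds(v)$, and it is at least $(C-D)s(v)$ if the probe has won. If the probe and the main copy are not interrupted during $v$, then the probability that $R_m(v)>Fs(v)$ and the probe does not win is at most $(T^2+\iota+1)e^{-\iota}$.
\end{lemma}

\subsection{Scheduling the Probes}\label{sec:main}

Suppose that the main copy is in charge of a node $u$. We can afford to probe each $v\subseteq u$ with probability about $s(v)/s(u)$, which is the multi-scale schedule of \cite{AGO,CLLW,WL}. In those works one successful test proves that the environment has changed, and this justifies a restart. We have no such justification, since our bound must also hold for partitions that ignore the change. As in \cite{QW,Zhang}, we pay with actual gains: the main copy is abandoned only after the probes have earned enough to cover fresh starts on both children of $u$.

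The difficulty is that the main copy may lose $s(u)$ on a thin and irregular set of short intervals. The schedule above hits only a few of them and earns almost nothing. Raising the rate throughout $u$ is too expensive.

Our solution is to let wins spread. Once the winners inside a node $w$ have total size $\epsilon s(w)$, the node becomes \emph{alert} and starts a multi-scale schedule of its own. Each win finances a share of the schedules of its $h$ ancestors, so alerts pay for themselves. We will show that one hit then sets off a chain of wins which collects most of the available gain, however that gain is arranged in time. The argument resembles renormalization in one-dimensional long-range percolation \cite{NS}.

One more ingredient is needed, because a probe may alternately gain and lose and our bound does not let these cancel. We turn such swings into profit by following the probes on some extra steps. Let $Y_t$ be the total gain of all probes at step $t$. We choose the amount $\alpha_t\in[0,1]$ of extra play by the sleeping-experts rule of \cite{DGS}, run once over the whole horizon. For each node $v$ and $b\in\{0,1\}$, keep a weight $q_{v,b}$, initially $1$, and let $\eta_v=1/(2\sqrt{|v|})$. At step $t$, use
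\begin{equation}\label{eq:alpha}
\alpha_t=\frac{\sum_{v\ni t}\eta_vq_{v,1}}{\sum_{v\ni t}\eta_v(q_{v,0}+q_{v,1})},
\quad\text{and then set } q_{v,b}\leftarrow q_{v,b}\big(1+\eta_v(b-\alpha_t)Y_t\big)\text{ for }v\ni t.
\end{equation}
We write $Q_t=\alpha_tY_t$ for the gain credited to the extra steps.

\begin{algorithm}[t]
\caption{Track$(u)$}\label{alg:main}
\begin{algorithmic}
\STATE {\bf Initialization:} Let $t_0\in u$ be the next step, and start a fresh main copy of $\B$. For all nodes $v\subseteq w\subseteq u$, independently give $v$ a \emph{$w$-mark} with probability $\min\{1,\iota s(v)/(\epsilon s(w))\}$. Only $u$ is alert.
\REPEAT
\STATE Let $t$ be the next step. Launch Probe$(v)$ for each $v$ that begins at $t$ and has a $w$-mark for some alert $w$.
\STATE Carry out exactly one of the following:
\STATE \quad with probability $1/4$, play from the main copy and update it;
\STATE \quad for each running probe, make its trial or its control, each with its probability $p_t$;
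\STATE \quad for each running probe, with probability $\alpha_tp_t$, play from its $\B_{r_t}$ and ignore the result;
\STATE \quad with the remaining probability, play from the main copy and ignore the result.
\STATE Update the wealth of each running probe, and the weights in (\ref{eq:alpha}).
\STATE Let $G(w)$ be the total size of the nodes $v\subseteq w$ whose probes have won since $t_0$. Make $w$ alert if $G(w)\ge\epsilon s(w)$.
\UNTIL{$u$ has ended, or $G(u)\ge\epsilon s(u)$, or $Q([t_0,t])\ge3Bs(u)$}
\STATE Discard the main copy, the marks and all probes.
\STATE For each child $u'$ of $u$ that has unplayed steps, in order, call Track$(u')$.
\end{algorithmic}
\end{algorithm}

Our algorithm is the call Track$([T])$ of Algorithm~\ref{alg:main}. It is well defined, as at most $h$ probes run at a time and each has $p_t\le C/M=1/(4h)$. Each step samples from one copy of $\B$ and updates at most one. With marks drawn on demand, the rest takes $\mathcal O(h^2)$ time per step. We prove the following in Appendix~\ref{app:main}.

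\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, there is $\lambda=\mathcal O(\rho\log^7T\log^3(T/\delta))$ such that for any oblivious sequence of losses, with probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies
$$\sum_{j=1}^n\AReg(I_j)\le\lambda\sum_{j=1}^n|I_j|^\gamma$$
simultaneously for all $n$ and all partitions $I_1,\dots,I_n$.
\end{theorem}

\subsection{Windows, Switches and Drift}\label{sec:cor}

Let us state the consequences for $\gamma=1/2$. The proofs are in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:adv}
On the event of Theorem~\ref{thm:main}, all of the following hold.
\begin{itemize}
\item[(a)] For every $k\le T$, the average of $\AReg(I)$ over the intervals of length $k$ is at most $4\lambda\sqrt k$.
\item[(b)] For every $x>0$, any family of disjoint intervals with $\Reg(I)\ge x$ has at most $\lambda^2T/x^2$ members.
\item[(c)] The regret against any comparator sequence whose constant runs have lengths $n_0,\dots,n_S$ is at most $\lambda\sum_j\sqrt{n_j}\le\lambda\sqrt{(S+1)T}$.
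\end{itemize}
\end{corollary}

Now consider the stochastic environments of \cite{WHL}, where the $\ell_t$ are independent with means $\mu_t$. Let $\Delta_t(\pi)=\mu_t(\pi)-\min_{\pi'\in\Pi}\mu_t(\pi')$, so that the dynamic regret is $\E[\sum_t\Delta_t(a_t)]$. Theorem~\ref{thm:main} suggests measuring non-stationarity by
$$\Phi=\min_{I_1,\dots,I_n}\ \sum_{j=1}^n\Big(\rho\sqrt{|I_j|}+\min_{\pi\in\Pi}\sum_{t\in I_j}\Delta_t(\pi)\Big),$$
where the minimum is over all partitions. Below, $\|\cdot\|_\infty$ is taken over $\Pi$.

\begin{corollary}\label{cor:sto}
With $\delta=1/T$, the dynamic regret of Algorithm~\ref{alg:main} is $\Ot(\Phi)$. Moreover:
\begin{itemize}
\item[(a)] $\Phi\le2\rho\sum_j\sqrt{|I_j|}$ for any partition in which each $I_j$ has a comparator with $\sum_{t\in I_j}\Delta_t(\pi)\le\rho\sqrt{|I_j|}$.
\item[(b)] $\Phi=\mathcal O\big(\sum_j(\rho^{2/3}V_j^{1/3}|I_j|^{2/3}+\rho\sqrt{|I_j|})\big)$ for any partition, where $V_j$ is the sum of $\|\mu_t-\mu_{t-1}\|_\infty$ over consecutive steps of $I_j$.
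\item[(c)] Replacing the means $\mu_t$ by $\mu'_t$ changes $\Phi$ by at most $2\sum_t\|\mu_t-\mu'_t\|_\infty$.
\end{itemize}
\end{corollary}

Part (a) covers stationary periods, periods with a fixed best arm, and the significant phases of \cite{SK}, and it extends these bounds to contextual and linear bandits. Part (b) is a local form of the rate $V^{1/3}T^{2/3}$. By part (c), a brief disturbance costs no more than its duration, up to a constant factor in $\Phi$. In the example of the introduction, we remove the reversals by (c) and then apply (a). This gives $\Phi=\Ot(T^{1/3}+\sqrt T+T^{1/3}\cdot T^{1/6})=\Ot(\sqrt T)$.

\section{Lower Bounds}

In this section we show that our bounds for $K\ge2$ arms are tight up to logarithmic factors. The restriction to oblivious adversaries is necessary, since Corollary~\ref{cor:adv}(c) is unattainable against adaptive ones \cite{MZ}. For the rest, we adapt the construction of \cite{DGS,WHL} to intervals of unequal lengths. It uses deterministic losses, so that $\Lambda=0$.

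\begin{theorem}\label{thm:low}
Consider any $K$-armed bandit algorithm.
\begin{itemize}
\item[(a)] For every partition, even one known to the algorithm, there is a loss sequence on which
$$\E\Big[\sum_j\AReg(I_j)\Big]\ge\frac1{32}\sum_j\min\Big\{|I_j|,\sqrt{K|I_j|}\Big\}.$$
\item[(b)] Suppose that for some $\kappa\ge1$ the algorithm guarantees $\E[\sum_j\AReg(I_j)]\le\kappa\sum_j\sqrt{K|I_j|}$ for every partition. Then for every integer $k$ with $K\le k\le\sqrt{KT}/(32\kappa)$, there is a loss sequence on which, in expectation, $\Omega(KT/(\kappa k)^2)$ disjoint intervals of length $k$ have regret at least $k/2$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix a partition and integers $1\le k_j\le|I_j|$. We choose the losses one interval at a time, starting from the default vector $(1/2,1,\dots,1)$. In $I_j$, take $\lfloor|I_j|/k_j\rfloor$ disjoint blocks of length $k_j$, and consider the algorithm when the default is used throughout $I_j$.

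In the first case, each arm $i\ge2$ is played in each block with probability at least $1/2$. Then we keep the default, and
$$\E[\Reg(I_j)]\ge\frac{K-1}{4}\Big\lfloor\frac{|I_j|}{k_j}\Big\rfloor\ge\frac{K|I_j|}{16k_j}.$$
In the second case, some arm $i\ge2$ is played in some block with probability less than $1/2$. Then we lower its loss to $0$ in that block. The algorithm sees no difference until it plays $i$ there. So with probability more than $1/2$ it never does, and its regret on the block is at least $k_j/2$.

For (a), take $k_j=\min\{|I_j|,\lceil\sqrt{K|I_j|}\rceil\}$. In both cases, $\E[\AReg(I_j)]$ is at least the $j$th term of the claimed bound.

For (b), let all $k_j=k$, and let all intervals have length $n$, the least power of two with $n\ge(32\kappa k)^2/K$. Note that $k\le n\le T$. An interval of the first case has expected regret at least $2\kappa\sqrt{Kn}$, so at most half of the intervals are of this case. The others contain in expectation at least $T/(4n)=\Omega(KT/(\kappa k)^2)$ blocks with regret at least $k/2$.
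\end{proof}

\appendix

\section{Summary and Comparison of Regret Bounds}\label{app:table}

Table~\ref{tab} lists parameter-free bounds for $K$ arms, without logarithmic factors. The last row implies the three bandit rows above it, by Corollaries~\ref{cor:adv} and~\ref{cor:sto}.

\begin{table}[h]
\centering\small
\caption{Parameter-free regret bounds}\label{tab}
\begin{tabular}{llll}
\toprule
Work & Feedback & Quantity bounded & Bound\\
\midrule
\cite{DGS} & Full-info & Regret on every interval $I$ & $\sqrt{|I|}$\\
\cite{AGO,CLLW,WL} & Bandit & Dynamic regret & $\min\{\sqrt{K\Gamma T},\ (KV)^{1/3}T^{2/3}+\sqrt{KT}\}$\\
\cite{SK} & Bandit & Dynamic regret & $\sum_j\sqrt{K|I_j|}$, significant phases\\
\cite{Zhang} & Bandit & Regret with $S$ switches & $\sqrt{K(S+1)T}$\\
This paper & Bandit & $\sum_j\AReg(I_j)$ & $\sum_j\sqrt{K|I_j|}$, every partition\\
\bottomrule
\end{tabular}
\end{table}

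\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We call the execution of the loop in Track$(u)$ the \emph{session} at $u$, and the interval $J\subseteq u$ of its steps its \emph{span}. The spans partition $[T]$. Let $m_t$ refer to the main copy of the current session, and let
$$z_t=m_t-Y_t-Q_t.$$
For a running probe $v$, let $p^v_t$ be its probability and $b^v_t$ the expected loss of its current copy. Then $\E_t[Y_t]=\sum_vp^v_t(m_t-b^v_t)$, and
$$\E_t[\ell_t(a_t)]=m_t-(1+\alpha_t)\sum_vp^v_t(m_t-b^v_t)=\E_t[z_t].$$
At most one probe has a nonzero gain at each step, so $|Y_t|\le1$ and $|\ell_t(a_t)-z_t|\le3$. By Theorem~\ref{thm:conc}(a), except with probability $T^2e^{-\iota}$,
\begin{equation}\label{eq:z}
\Reg(I)\le R_z(I)+3\sqrt{2\iota}\,s(I)\quad\text{for all intervals }I.
\end{equation}

Given a partition $I_1,\dots,I_n$, call a node \emph{cut} if it is not contained in any $I_j$. For a cut node $u$, let $P(u)$ be the total size of the cut nodes $w\subseteq u$, so that $P(u)\ge s(u)$. We rely on the following two lemmas. They hold on a good event which is defined in Subsection~\ref{app:good}, includes (\ref{eq:z}), and does not depend on the partition.

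\begin{lemma}\label{lem:whole}
The steps played during a call Track$(u)$, including its recursive calls, form an interval $I\subseteq u$ with $R_z(I)\le2Bs(u)$.
\end{lemma}

\begin{lemma}\label{lem:cut}
If a session at a cut node $u$ has span $J$, then $\sum_jR_z(I_j\cap J)_+\le65FP(u)$.
\end{lemma}

Let $\Sigma=\sum_js(I_j)$. Every step of $I_j$ is played either in a session at a cut node, or during a call Track$(v)$ for a maximal node $v$ inside $I_j$. These maximal nodes have total size at most $7\Sigma$. By subadditivity and the two lemmas,
$$\sum_jR_z(I_j)_+\le14B\Sigma+65F\sum_{u\text{ cut}}P(u).$$
Each $I_j$ meets at most two cut nodes of any level, and $s(w)\le\sum_js(w\cap I_j)$. So the cut nodes of one level have size at most $2\Sigma$, and all cut nodes together have size at most $2h\Sigma$. Each is counted in $P(u)$ for at most $h$ nodes $u$. With (\ref{eq:z}), we obtain
$$\sum_j\Reg(I_j)_+\le\big(3\sqrt{2\iota}+14B+130h^2F\big)\Sigma=\mathcal O(\rho h^7\iota^3)\,\Sigma$$
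for every partition. Finally, split each $I_j$ into at most three intervals, one of which attains $\AReg(I_j)$. This at most triples $\Sigma$, and the bound for the refined partition proves the theorem.

\subsection{The Good Event}\label{app:good}

Consider a session at $u$ starting at $t_0$, and condition on everything before it. Let $U=[t_0,\max u]$.

We realize the random choices of the session as follows. Divide $[0,1]$ into a slot of length $1/4$ for updating the main copy, and three slots of length $1/(4h)$ for each level of the tree. At each step, draw a uniform $\xi_t\in[0,1]$. The probe running at a level uses initial parts of the three slots of that level, of lengths $p_t$, $p_t$ and $\alpha_tp_t$, for its trial, control and extra step. The main copy uses a private source of randomness for its updates, and so does each probe for its trials and controls. Steps whose results are ignored use a separate source.

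With this realization, the evolution of the main copy does not depend on the probes. The evolution of a probe, once launched, does not depend on the other probes or on $\alpha_t$. We can therefore define \emph{virtual runs}: that of the main copy on all of $U$, and that of Probe$(v)$ for every node $v\subseteq U$, whether or not it is launched. The real runs agree with the virtual ones until the session ends. As the losses are fixed in advance, \emph{the virtual runs are jointly independent of the marks}.

Call $v\subseteq U$ \emph{winning} if its virtual probe wins. A \emph{subtree} is a set $\N$ of nodes inside $u$, each of length at least two, which contains $u$ and the parent of each of its other members. Its \emph{leaves} are the children of its members that are not in $\N$; they partition $u$. Call a step $t\in U$ \emph{critical} if, for some subtree $\N$, the winning leaves contained in $[t_0,t]$ have total size at least $3\epsilon s(\N)$. The following is the key to the analysis.

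\begin{lemma}\label{lem:chain}
Except with probability $Te^{-\iota}$, no step of the session before its last one is critical.
\end{lemma}

The good event consists of (\ref{eq:z}) and the following four statements for every session.
\begin{itemize}
\item[(E1)] $R_m([t_0,t])\le Ds(u)$ for all $t\in U$.
\item[(E2)] Every node $v\subseteq U$ with $R_m(v)>Fs(v)$ is winning.
\item[(E3)] For every node $w\subseteq u$, the nodes with a $w$-mark have total size at most $25h^2\iota\,s(w)$.
\item[(E4)] No step of the session before its last one is critical.
\end{itemize}

For (E1), fix $I=[t_0,t]$. At each step $\tau\in I$, subtract from $m_\tau-\ell_\tau(\pi_I)$ the quantity $4(\ell_\tau(a_\tau)-\ell_\tau(\pi_I))$ if the main copy is updated, and nothing otherwise. This gives a martingale difference bounded by $5$. Assumption~\ref{ass} and Theorem~\ref{thm:conc}(a) then give $R_m(I)\le(4\rho+5\sqrt{2\iota})s(u)\le Ds(u)$. Thus (E1) fails with probability at most $(T+1)e^{-\iota}$.

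Statement (E2) is Lemma~\ref{lem:probe}, applied to fewer than $2T$ virtual probes.

For (E3), let $Z_v=s(v)/s(w)$ if $v$ has a $w$-mark, and $Z_v=0$ otherwise. Since $2\gamma\ge1$, the sum of $s(v)^2$ over one level inside $w$ is at most $s(w)^2$. Hence $\sum_v\E[Z_v]\le h\iota/\epsilon=12h^2\iota$. By Theorem~\ref{thm:conc}(b), $\sum_vZ_v\le24h^2\iota+\iota$, except with probability $e^{-\iota}$ for each $w$.

There are at most $T$ sessions, so the good event fails with probability at most
$$\Big(T^2+T\big(T+1+2T(T^2+\iota+1)+2T+T\big)\Big)e^{-\iota}\le12\iota T^4e^{-\iota}\le\delta.$$

\subsection{Proof of Lemma~\ref{lem:chain}}

Condition on the virtual runs, which determine the critical steps. If there is none, we are done. Otherwise, let $\tau$ be the first one and fix a subtree $\N$ witnessing it. Only the marks remain random. Let the session continue without its stopping rule. It suffices to show that $G(u)\ge\epsilon s(u)$ by the end of step $\tau$, since the real session then ends no later than $\tau$.

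Call a list of disjoint winning nodes, ordered by time, a \emph{chain} if whenever one of them is launched, all later ones are launched too. Working upward from the leaves, we construct a chain $\C_w$ inside each leaf $w$ and each $w\in\N\setminus\{u\}$. It will depend only on the $w'$-marks with $w'\subseteq w$.

For a leaf $v$, let $\C_v$ consist of $v$ if $v$ is winning and contained in $[t_0,\tau]$, and let it be empty otherwise. For $w\in\N\setminus\{u\}$ with earlier child $l$ and later child $r$, form $\C_w$ by concatenating $\C_l$ and $\C_r$ after two deletions:
\begin{itemize}
\item[(i)] from $\C_l$, delete the longest final segment of total size less than $\epsilon s(w)$;
\item[(ii)] from $\C_r$, delete everything before the first node with a $w$-mark, or everything if there is no such node.
\end{itemize}

Let us check that $\C_w$ is a chain. If a remaining node of $\C_r$ is launched, so are all later ones, as $\C_r$ is a chain. Suppose that a remaining node of $\C_l$ is launched. Then all later nodes of $\C_l$ are launched, including the deleted ones, and they all win. Together with that node, they form a final segment longer than the one deleted in (i), so their size is at least $\epsilon s(w)$. Hence $w$ is alert before $r$ begins. The first $w$-marked node of $\C_r$, if there is one, is then launched, and so are all later nodes of $\C_r$.

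Next, we bound what is deleted in (ii). The list $\C_r$ is independent of the $w$-marks. If more than $\epsilon s(w)$ is deleted, then the shortest initial segment of $\C_r$ with size above $\epsilon s(w)$ has no $w$-mark. Since $1-\min\{1,x\}\le e^{-x}$, this has probability at most
$$\exp\Big(-\sum_{v\text{ in the segment}}\frac{\iota\,s(v)}{\epsilon s(w)}\Big)\le e^{-\iota}.$$

At the root $u$, apply deletion (ii), with $u$-marks, to the chains of both children. As $u$ is alert from the start, all the remaining nodes are launched, and they win by step $\tau$.

There are at most $T$ deletions of type (ii). So except with probability $Te^{-\iota}$, the size deleted at each $w\in\N$ is at most $2\epsilon s(w)$. The remaining nodes then have size at least $3\epsilon s(\N)-2\epsilon s(\N)\ge\epsilon s(u)$, as required. \qed

\subsection{Proof of Lemma~\ref{lem:whole}}

We first bound the gain of the extra steps. The choice of $\alpha_t$ in (\ref{eq:alpha}) keeps the sum of all weights constant, so each weight stays below $4T$. Using $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, we get for every node $v$ and $b\in\{0,1\}$ that
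$$bY(v)-Q(v)\le\frac{\ln(4T)}{\eta_v}+\eta_v|v|\le\iota s(v).$$
Summing over the maximal nodes inside an interval $I$, and using $7\iota\le D$, gives
\begin{equation}\label{eq:Q}
Q(I)\ge Y(I)_+-Ds(I)\quad\text{for all intervals }I.
\end{equation}

Next, consider the session at $u$, with span $J$, and let $G$ be the final value of $G(u)$. On each level, the alert nodes other than $u$ have size at most $G/\epsilon$. So all alert nodes have size at most $s(u)+12h^2G$, and by (E3) the launched nodes have size at most $25h^2\iota(s(u)+12h^2G)$. By Lemma~\ref{lem:probe} and (\ref{eq:const}),
\begin{equation}\label{eq:Y}
Y(J)\ge CG-B\big(s(u)+12h^2G\big)=36h^2BG-Bs(u).
\end{equation}

Recall that $R_z(J)=R_m(J)-Y(J)-Q(J)$. By (E1), (\ref{eq:Q}) and (\ref{eq:Y}), we always have $R_z(J)\le(2D+B)s(u)\le2Bs(u)$. This proves the lemma if the session reaches the end of $u$.

Otherwise, either $G\ge\epsilon s(u)$, which gives $36h^2BG\ge3Bs(u)$, or $Q(J)\ge3Bs(u)$. In both cases $R_z(J)\le-Bs(u)$. By induction on the height of $u$, the recursive calls add at most $2\sqrt2Bs(u)$. The lemma follows from subadditivity and $2\sqrt2-1\le2$. \qed

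\subsection{Proof of Lemma~\ref{lem:cut}}

We first bound the regret of the main copy, by showing that
\begin{equation}\label{eq:m}
\sum_jR_m(I_j\cap J)_+\le64FP(u)+1.
\end{equation}
Let $J'$ be $J$ without its last step. That step contributes at most $1$, so we may assume that $J'$ is not empty.

Start with the subtree consisting of the nodes inside $u$ that are cut, or that meet both $J'$ and its complement. There are at most two nodes of the second kind per level, so this subtree has size at most $P(u)+7s(u)\le8P(u)$. Each of its leaves lies in a single $I_j$, and is either inside $J'$ or disjoint from it. Let $g(v)=R_m(v)_+$ for nodes inside $J'$, and $g(v)=0$ for nodes disjoint from $J'$.

As long as some leaf has $g(v)>8hFs(v)$, add it to the subtree. A single step never qualifies, so this ends with a subtree $\N$. Let $R$ be the sum of $g$ over the leaves of $\N$. By subadditivity, $R\ge\sum_jR_m(I_j\cap J')_+$. For the same reason, the values of $g$ on the added nodes of any one level sum to at most $R$. Therefore
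$$s(\N)\le8P(u)+h\cdot\frac R{8hF}=8P(u)+\frac R{8F}.$$

The leaves have total size at most $2s(\N)$. By (E2), those which are not winning have $g(v)\le Fs(v)$. By (E4), the winning leaves inside $J'$ have total size less than $3\epsilon s(\N)$, and each has $g(v)\le8hFs(v)$. Hence
$$R\le2Fs(\N)+24h\epsilon Fs(\N)=4Fs(\N)\le32FP(u)+R/2,$$
which proves (\ref{eq:m}).

It remains to account for the probes. Let $J_j=I_j\cap J$. From (\ref{eq:Q}), we have $(-Q(J_j))_+\le Ds(J_j)$ and
$$(-Y(J_j))_+=Y(J_j)_+-Y(J_j)\le Q(J_j)-Y(J_j)+Ds(J_j).$$
Summing over $j$ gives
$$\sum_jR_z(J_j)_+\le\sum_jR_m(J_j)_++Q(J)-Y(J)+2D\sum_js(J_j).$$
The stopping rule gives $Q(J)\le3Bs(u)+1$, and (\ref{eq:Y}) gives $-Y(J)\le Bs(u)$. Each $I_j\cap u$ is a union of children of cut nodes inside $u$, so $\sum_js(J_j)\le2P(u)$. With (\ref{eq:m}), the total is at most $(64F+4B+4D+2)P(u)\le65FP(u)$. \qed

\section{Proof of Lemma~\ref{lem:probe}}\label{app:probe}

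Let $n=|v|$ and $s=s(v)\ge\sqrt n$, so that $d\ge D\ge8\iota$. The wealth stays positive, and the initial wealth and the subsidies add up to at most $Ds$. This gives the two bounds on the gain.

For the last claim, we may assume that $n>Fs$, since $R_m(v)\le n$. Then $\beta\le1/2$. In the deviation bounds below, all terms are taken to be zero after the probe stops.

\paragraph{The wealth does not fall below $d/4$.}
By Theorem~\ref{thm:conc}(b), except with probability $T^2e^{-\iota}$, every interval $I\subseteq v$ contains at most $2p(I)+\iota$ trials. When $W_t<d/2$, we have $2p_t<d/(Ms)\le\beta$. So during any run of such steps, the subsidies cover all but $\iota$ of the trials. The wealth starts at $Ds/2\ge d/2$, and only a trial can reduce it, by at most $1$. Hence it stays at least $d/2-1-\iota\ge d/4$.

\paragraph{The growth of the wealth.}
Suppose now that the probe does not win. Then it runs through all of $v$, with $d/4\le W_t<Cs$. The ratio of these two limits is at most $4800h^4\iota\sqrt T\le2^{\iota-2}$. So $r_t$ ranges over a fixed set of at most $\iota$ values, and the logarithm of the wealth grows by at most $\iota$ in total.

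Let $\chi_t$ be the indicator that step $t$ is a trial or a control of this probe. We apply $\ln(1+x)\ge x-x^2$ to $x=(y_t+\beta)/W_t$, and use $x^2\le2\chi_t/W_t^2+\beta/(2W_t)$. This gives
\begin{equation}\label{eq:log}
\sum_{t\in v}\Big(\frac{y_t}{W_t}-\frac{2\chi_t}{W_t^2}+\frac\beta{2W_t}\Big)\le\iota.
\end{equation}

\paragraph{The regret of the copies.}
Let $X_t=(\ell_t(a_t)-\ell_t(\pi_v))/(Msr_t)$ if $\B_{r_t}$ is updated at step $t$, and $X_t=0$ otherwise. Since $Msr_t\ge W_t/2$, we have $|X_t|\le2\chi_t/W_t$.

The decision to update a copy is independent of the action it then draws, and samples taken without an update can be simulated from its history. So each copy faces an adversary allowed by Assumption~\ref{ass}. Let $N_r\le n$ be the number of updates of $\B_r$. Except with probability $\iota e^{-\iota}$, every $\B_r$ has regret at most $\rho N_r^\gamma\le\frac d{8\iota}\sqrt{N_r}$. By the Cauchy--Schwarz inequality and $2\sqrt x\le1+x$,
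\begin{equation}\label{eq:X}
\sum_{t\in v}X_t\le\frac d{8\iota}\sum_r\frac{\sqrt{N_r}}{Msr}
\le\frac d{4\iota}\sqrt{\iota\sum_{t\in v}\frac{\chi_t}{W_t^2}}
\le1+\frac{d^2}{64\iota}\sum_{t\in v}\frac{\chi_t}{W_t^2}.
\end{equation}

\paragraph{Combining the bounds.}
Let $A=2+d^2/(64\iota)\le d^2/32$ and $\omega_t=y_t/W_t+X_t-A\chi_t/W_t^2$. Adding (\ref{eq:log}) and (\ref{eq:X}) gives
\begin{equation}\label{eq:omega}
\sum_{t\in v}\Big(\omega_t+\frac\beta{2W_t}\Big)\le\iota+1.
\end{equation}
With $b_t$ denoting the expected loss of $\B_{r_t}$, we have
$$\E_t\Big[\frac{y_t}{W_t}\Big]=\frac{m_t-b_t}{Ms},\qquad
\E_t[X_t]=\frac{b_t-\ell_t(\pi_v)}{Ms},\qquad
\E_t\Big[\frac{\chi_t}{W_t^2}\Big]=\frac2{MsW_t}.$$
Since $W_t\ge d/4$, we have $A/W_t^2\le1/2$. It follows that $|\omega_t|\le1$ and $\omega_t^2\le(18+A)\chi_t/W_t^2$. By Theorem~\ref{thm:conc}(b) applied to $-\omega_t$, except with probability $e^{-\iota}$,
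$$\sum_{t\in v}\omega_t\ge\frac{R_m(v)}{Ms}-\sum_{t\in v}\frac{36+4A}{MsW_t}-\iota.$$
The subsidy term in (\ref{eq:omega}) covers the middle sum, because
$$\frac{36+4A}{Ms}\le\frac{d^2}{4Ms}=\frac{D^2s}{4Mn}\le\frac\beta2.$$
We conclude that $R_m(v)\le(2\iota+1)Ms\le Fs$. Adding up the three failure probabilities completes the proof. \qed

\section{Proofs of Corollaries~\ref{cor:adv} and~\ref{cor:sto}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:adv}]
For (a), if $k>T/2$, then every window has $\AReg(I)\le\AReg([T])\le\lambda\sqrt T\le2\lambda\sqrt k$. Otherwise, group the windows by their first step modulo $k$. Each group, with at most two shorter intervals, forms a partition, and so contributes at most $(T/k+2)\lambda\sqrt k$. The $k$ groups contribute at most $2T\lambda\sqrt k$, and there are at least $T/2$ windows.

For (b), extend $n$ such intervals to a partition with $n$ parts. Then $nx\le\lambda\sqrt{nT}$ by the Cauchy--Schwarz inequality. For (c), use the partition into the runs.
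\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sto}]
Fix the partition and the comparators that attain $\Phi$; they depend only on the means. Condition on the losses, apply Corollary~\ref{cor:adv}(c), and take expectations. The failure event adds at most $\delta T=1$, so the dynamic regret is at most $(\lambda/\rho)\Phi+1$.

Part (a) is immediate. Part (c) holds because each $\Delta_t(\pi)$ changes by at most $2\|\mu_t-\mu'_t\|_\infty$.

For (b), cut $I_j$ into at most $2|I_j|/b$ blocks of length at most $b=\min\{|I_j|,\lceil(\rho|I_j|/V_j)^{2/3}\rceil\}$. In each block, use the best comparator of its first step. At every later step of the block, its gap is at most twice the drift in the block. So $I_j$ contributes at most $2\rho|I_j|/\sqrt b+2(b-1)V_j$, which is of the stated order.
\end{proof}

\end{document}
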